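\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathbf{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Req}{\mathsf{Req}}
\newcommand{\Grd}{\mathsf{Grd}}
\newcommand{\init}{l_{\mathsf{init}}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Sit}{\mathcal{S}}
\newcommand{\defstyle}[1]{\textbf{#1}}

\title{When Does Higher-Order Knowledge Suffice?\\
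Classifying Team Games Against Nature by Their Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a team with imperfect information loses nothing by acting on its higher-order knowledge alone. We classify games against Nature by their \emph{rulebook}, which lists the requirements that a game may impose on the joint action and the guards through which that action may steer the play. Game graphs and observations are unrestricted. We assume deterministic strategies, at least two agents with at least two actions each, and that any single action can be required.

For every such rulebook we determine whether knowledge-based strategies can replace perfect-recall strategies, both when the agents know each other's strategies and when they do not. All the criteria are decidable. In particular, it suffices to search the stable expansions of the multi-agent knowledge-based subset construction exactly when actions do not steer the play and the requirements are preserved by a set function. For classes given by rulebooks, this answers a question of Gurov, Goranko and Lundberg.

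We also prove a dichotomy for synthesis with safety or $\omega$-regular objectives. It is decidable for a rulebook if and only if finite memory always suffices, if and only if the requirements have finite duality and the guards create no feedback between agents. In every decidable case, agents who know each other's strategies need only a bounded order of knowledge.
\end{abstract}

\textbf{Keywords:} multi-agent games, imperfect information, higher-order knowledge, knowledge-based strategies, distributed synthesis, constraint satisfaction

\section{Introduction}

This paper determines when a team playing against Nature can base its actions on knowledge alone, and how this is related to the decidability of strategy synthesis.

\paragraph{Motivation}
A single agent with an observable reachability or safety objective only has to track the set of locations that it considers possible~\cite{Reif}. Gurov, Goranko and Lundberg~\cite{GGL} looked for the counterpart of this fact for teams. Their multi-agent knowledge-based subset construction (MKBSC), applied $j$ times, computes knowledge of order~$j$. A memoryless profile in the expanded game is then a knowledge-based profile in the original one. Sometimes the iteration stabilises, and one finite game holds the knowledge of all orders.

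They showed that even then the method can miss a winning profile, and asked for which classes of objectives a search of the stable expansion is enough \cite[Section~6.2]{GGL}. This is an instance of the question that drives their work: which knowledge does a team need for a given task?

\paragraph{Approach}
Tractable cases of team synthesis are usually found by restricting who observes what. We leave the game graph and the observations free, and restrict \emph{how actions matter}. A rulebook lists the requirements that a location may impose on the joint action, and the guards that may label a transition. Every game is covered by some rulebook. We assume throughout that there are at least two agents with at least two actions each, that any single action can be required, and that strategies are deterministic. As proposed in~\cite{GGL}, a dummy observer is added before the MKBSC is applied, which rules out spurious plays.

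\paragraph{Contributions}
Four decidable properties of a rulebook determine the answers. Informally, a rulebook is \emph{passive} if actions only decide whether the team loses. It has a \emph{merge} if each set of candidate actions can be replaced by one action that respects the requirements and enables no more than any candidate. It is \emph{local} if every conflict between requirements has a witness of bounded size. It is \emph{feedback-free} if at most one agent steers the play, and that agent can always steer minimally, whatever the others have chosen. Theorem~\ref{thm:main} gives the following equivalences. The objectives are arbitrary, except in the decision problem, and every failure already occurs for safety.

\begin{center}
\begin{tabular}{ll}
\toprule
The following holds & iff the rulebook \\
\midrule
With known strategies, knowledge of all orders suffices & has a merge\\
With known strategies, a finite order suffices & has a merge and is local\\
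The MKBSC suffices whenever it stabilises & has a merge and is passive\\
The iterated MKBSC always suffices & is local and passive\\
Finite memory suffices & is local and feedback-free\\
Safety, or $\omega$-regular, synthesis is decidable & is local and feedback-free\\
\bottomrule
\end{tabular}
\end{center}

In each decidable case, a bounded order of knowledge suffices when strategies are known. We also show that stabilisation itself is undecidable.

\paragraph{Related work}
Our tools for a single round come from constraint satisfaction~\cite{FV,LLT}. For passive rulebooks, the last two lines of the table are essentially the dichotomy of Cuvelier and Morvan for automatic structures~\cite{CM}. What is new is the treatment of games in which actions affect the later play, and the characterisations of when knowledge suffices. Section~\ref{sec:related} gives details.

\paragraph{Structure}
Section~\ref{sec:games} introduces rulebooks, and Section~\ref{sec:prelim} recalls what we need about knowledge and constraints. Section~\ref{sec:main} states the classification. Section~\ref{sec:pos} constructs strategies, Section~\ref{sec:neg} constructs games where knowledge fails, and Section~\ref{sec:undec} proves undecidability and completes the proof. Sections~\ref{sec:disc}--\ref{sec:concl} discuss consequences, related work and open problems.

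\section{Games and rulebooks}
\label{sec:games}

Fix agents $1,\dots,n$, where $n\ge2$, with finite action sets $\Act_i$ of size at least two. Let $\Act=\prod_i\Act_i$. We write $\pr_iX$ for the $i$-th projection of $X\subseteq\Act$, and $(a,\sigma_{-i})$ for $\sigma\in\Act$ with its $i$-th entry replaced by~$a$.

A multi-agent game with imperfect information against Nature~\cite{GGL}, or simply a \defstyle{game}, has finitely many locations, an initial location $\init$, and transitions $(l,\sigma,l')$ labelled by joint actions. Each agent $i$ has a partition of the locations into observations, and $\obs_i(l)$ is the block of~$l$. A \defstyle{profile} $\alpha$ gives each agent a function $\alpha_i$ from its sequences of observations to its actions. Nature resolves the non-determinism. The resulting infinite sequences of locations are the \defstyle{outcomes} of~$\alpha$.

\begin{definition}[Rulebook]
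A \defstyle{rulebook} $\T=(\Req,\Grd)$ consists of two families of subsets of $\Act$, the \defstyle{requirements} and the \defstyle{guards}. Both contain $\Act$, and $\Req$ contains every \defstyle{pin} $\{\sigma\mid\sigma_i=a\}$, where $a\in\Act_i$.
\end{definition}

\begin{definition}[$\T$-Game]
A \defstyle{$\T$-game} is given by a finite set of \defstyle{ordinary} locations containing $\init$, a requirement $R(l)\in\Req$ for each of them, edges $(l,g,l')$ between them with $g\in\Grd$, and arbitrary observation partitions. There are two further locations, $\fin$ and $\lose$, which are absorbing and are recognised by every agent. Suppose that $\sigma$ is played at an ordinary location~$l$. If $\sigma\notin R(l)$, the play moves to $\lose$. Otherwise Nature moves it to $\fin$ or along an edge $(l,g,l')$ with $\sigma\in g$.
\end{definition}

An \defstyle{objective} is any set of plays that avoid $\lose$, and the \defstyle{safety objective} is the set of all such plays. A profile \defstyle{wins} an objective that contains all its outcomes. It is \defstyle{safe} if it wins the safety objective.

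Any game can be put in this form without changing its winning profiles. Let $R(l)$ consist of the joint actions available at $l$, guard the edge from $l$ to $l'$ by the joint actions that allow this move, and count plays that reach $\fin$ as won.

A \defstyle{path} is a finite sequence $h=l_0\dots l_t$ of ordinary locations that starts at $\init$ and follows edges. We write $\last(h)=l_t$, $R(h)=R(l_t)$, and $\alpha(h)$ for the joint action that $\alpha$ prescribes after the observations of~$h$. The profile \defstyle{enables} $h$ if for each $k<t$ there is an edge $(l_k,g,l_{k+1})$ with $\alpha(l_0\dots l_k)\in g$. Let $H(\alpha)$ be the set of enabled paths. Then
\[
\alpha\text{ is safe}\iff \alpha(h)\in R(h)\text{ for all }h\in H(\alpha).
\]

A class of profiles \defstyle{suffices} in a $\T$-game if every objective that some profile wins is won by a profile of that class. A safe profile $\alpha$ is \defstyle{least} if $H(\alpha)\subseteq H(\beta)$ for every safe~$\beta$. Its outcomes are then outcomes of every safe profile, so a class that contains a least profile suffices.

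In constructions, requirements and guards that we do not mention are $\Act$. To put several requirements on a non-initial location we add \defstyle{twins} of it. These have the same incoming edges and the same observations for agents $1,\dots,n$, and no outgoing edges. A location is \defstyle{doomed} if one agent is pinned there to two different actions.

\begin{example}
\label{ex:valve}
Agent~1 may open a valve and agent~2 may run a pump, so both have actions $\{0,1\}$. Some transitions are possible only when the valve is open: the rulebook has the guard $\sigma_1=1$. Besides pins, allow one of two requirements:
\begin{itemize}
\item[(A)] the valve is open only if the pump runs, $\sigma_1\le\sigma_2$;
\item[(B)] the pump runs only if the valve is open, $\sigma_2\le\sigma_1$.
\end{itemize}
We shall see that synthesis is decidable under (A), for arbitrary observations, and undecidable under~(B). In both cases a bounded order of knowledge suffices if the agents know each other's strategies, and the MKBSC does not suffice.
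\end{example}

\section{Preliminaries on knowledge and constraints}
\label{sec:prelim}

\subsection{Higher-order knowledge and the MKBSC}

For computing knowledge, we add to every game an \defstyle{observer}: an agent $0$ that has a single action and sees the location. This is the dummy agent of~\cite{GGL}, and it enforces the condition called perfect distributed knowledge there.

A \defstyle{full history} is a finite sequence of locations and joint actions that starts at $\init$ and follows transitions. For full histories, $h\sim_ih'$ means that agent $i$ makes the same observations and takes the same actions in both. For paths, it means that $i$ makes the same observations. Given a set $W$ of full histories or of paths, define the \defstyle{types} of $h\in W$ by
\[
t^0(h)=\last(h),\quad
t_i^{j+1}(h)=\{t^j(h')\mid h'\in W,\ h'\sim_ih\},\quad
t^{j+1}(h)=(t_i^{j+1}(h))_{0\le i\le n}.
\]
Thus $t_i^j(h)$ is agent $i$'s knowledge of order~$j$. Since $t_0^1(h)=\{\last(h)\}$, induction shows that $t^{j+1}$ determines $t^j$, and that $t_i^{j+2}$ determines $t_i^{j+1}$.

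Let $\delta_i(s,a,o)$ be the set of $l'\in o$ for which there is a transition $(l,\sigma,l')$ with $l\in s$ and $\sigma_i=a$. The \defstyle{MKBSC expansion} $\G^\K$ of a game $\G$ has as locations the tuples $(s_i)_i$ of sets of locations that are reachable from $(\{\init\})_i$. It has a transition $(s,\sigma,s')$ if each $s_i'$ equals $\delta_i(s_i,\sigma_i,o_i)$ for some observation $o_i$ of agent $i$, and $\G$ has a transition $(l,\sigma,l')$ with $l\in\bigcap_is_i$ and $l'\in\bigcap_is'_i$. Agent $i$ observes~$s_i$. The $j$-fold expansion is $\G^{j\K}$, and $\G$ \defstyle{stabilises} if $\G^{(j+1)\K}\cong\G^{j\K}$ for some~$j$.

The first part of the next lemma restates the meaning of the construction \cite[Section~5]{GGL}; compare also~\cite{Meyden}.

\begin{lemma}[Types]
\label{lem:types}
Let $W$ be the set of all full histories of a game $\G$ with observer.
\begin{itemize}
\item[(i)] For $j\ge1$, the locations of $\G^{j\K}$ are the types $t^j(h)$, and agent $i$ observes $t_i^j(h)$. A finite automaton computes $t^j_i(h)$ from the observations and actions of $i$ in~$h$.
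\item[(ii)] $\G$ stabilises iff the number of values of $t^j$ is bounded in~$j$. In that case there is a $j$ such that, for each $i$, the type $t_i^j$ determines all $t_i^r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In $\G$, and in every expansion, any two locations are distinguished by some agent. In such a game, $\bigcap_it_i^1(h)=\{\last(h)\}$. Also, $t_i^1(h\sigma l')=\delta_i(t_i^1(h),\sigma_i,\obs_i(l'))$. So the $\sigma$-successors of $t^1(h)$ in the expansion are the types $t^1(h\sigma l')$, one for each $\sigma$-successor $l'$ of $\last(h)$. This gives a bijection between the full histories of the two games. It preserves each $\sim_i$ in both directions, because $t^1_i$ is computed by $\delta_i$ from the agent's observations and actions, and determines the current observation. Now iterate.

(ii) The partition of $W$ by $t^{j+1}$ refines the one by $t^j$. The two coincide if $\G^{(j+1)\K}\cong\G^{j\K}$, and they coincide for some $j$ if the number of types is bounded. When they coincide, so do the partitions by $t_i^{j+2}$ and $t_i^{j+1}$, for each~$i$. Hence no later partition is finer, and $\G^{(j+2)\K}\cong\G^{(j+1)\K}$.
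\end{proof}

A finite graph with observations can be read as a game with one joint action. So the types in the set of all its paths are also computed by finite automata. Further, a $\T$-game whose edges form no cycle stabilises: only finitely many full histories end in ordinary locations, and the types of the others depend only on whether they end in $\fin$ or $\lose$.

\subsection{Knowledge-based strategies}

The case names below are those of~\cite{GGL}. In neither case does an agent see the actions of the others. In case NN it does not know their strategies, and in case YN it does.

\begin{definition}[Knowledge-Based Profile]
Let $j\ge1$. A safe profile $\alpha$ is
\begin{itemize}
\item an \defstyle{NN-profile of order $j$} if, on the full histories $h$ that follow $\alpha$, the action of each agent $i$ is a function of $t_i^j(h)$, computed in the set of all full histories;
\item a \defstyle{YN-profile of order $j$} if, on the paths $h\in H(\alpha)$, the action of each agent $i$ is a function of $t_i^j(h)$, computed in $H(\alpha)$.
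\end{itemize}
For \defstyle{order $\omega$}, the action may depend on the whole sequence $(t_i^j(h))_{j\ge1}$.
\end{definition}

By Lemma~\ref{lem:types}, the NN-profiles of order $j$ are the safe memoryless profiles of $\G^{j\K}$, and they can be played with finite memory. The YN case is not formalised in~\cite{GGL}. Our definition evaluates knowledge in the system that the profile generates, as is usual for knowledge-based programs~\cite{FHMV}.

\subsection{Situations}

A \defstyle{situation} consists of \defstyle{views}, each belonging to one of the agents $1,\dots,n$, and \defstyle{constraints} $(x_1,\dots,x_n;R)$, where $x_i$ is a view of agent $i$ and $R\in\Req$. Each view occurs in finitely many constraints. A \defstyle{solution} $\mu$ assigns to each view an action of its owner, so that $(\mu(x_1),\dots,\mu(x_n))\in R$ for every constraint.

A set $W$ of paths, or of full histories that end in ordinary locations, gives a situation $\Sit(W)$. The views of agent $i$ are the $\sim_i$-classes, and each $h\in W$ puts the constraint $R(h)$ on its $n$ classes.

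\begin{definition}[Locality]
For $d\ge1$, the rulebook is \defstyle{$d$-local} if every finite unsolvable situation has an unsolvable subset of at most $d$ constraints. It is \defstyle{local} if it is $d$-local for some~$d$.
\end{definition}

A \defstyle{set function} is a family of maps $\varphi_i$ from the non-empty subsets of $\Act_i$ to $\Act_i$ such that
\begin{equation}
\label{eq:M1}
(\varphi_1(\pr_1X),\dots,\varphi_n(\pr_nX))\in R\quad\text{whenever }\varnothing\ne X\subseteq R\in\Req .
\end{equation}
A finite unsolvable situation is \defstyle{critical} if each view occurs in a constraint and deleting any constraint makes it solvable. It is then connected, where two views are adjacent if they share a constraint.

\begin{theorem}[{\cite{FV}; \cite[Theorems 2.5, 3.3 and 6.1]{LLT}}]
\label{thm:csp}
A rulebook is local iff its critical situations have bounded diameter. Every local rulebook has a set function. Locality is decidable.
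\end{theorem}

To obtain this form, apply the cited results to the structure with relations $\Req$ on the disjoint union of the $\Act_i$. An instance in which some element occupies two different argument positions has an obstruction with at most two tuples. All other instances are situations, up to isolated elements. So locality is the property known as finite duality.

\section{The classification}
\label{sec:main}

For $a,b\in\Act_i$, write $a\preceq_ib$ if $(a,\sigma_{-i})\in g$ implies $(b,\sigma_{-i})\in g$, for all $g\in\Grd$ and $\sigma\in\Act$. This preorder says that $a$ enables no more than~$b$. Changing one entry at a time shows that
\begin{equation}
\label{eq:mono}
\text{if $\sigma_i\preceq_i\tau_i$ for all $i$, then every guard that contains $\sigma$ contains $\tau$.}
\end{equation}

\begin{definition}[Influence]
Agent $i$ is \defstyle{influential} if there are a guard $g$ and joint actions $\sigma\in g$, $\tau\notin g$ that differ only in entry~$i$. The rulebook is \defstyle{passive} if no agent is influential, that is, if every guard is $\Act$ or $\varnothing$.
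\end{definition}

\begin{definition}[Merge]
A \defstyle{merge} is a set function such that
\begin{equation}
\label{eq:M2}
\varphi_i(Z)\preceq_ia\quad\text{whenever }a\in Z\subseteq\Act_i .
\end{equation}
\end{definition}

An \defstyle{$i$-star} is a non-empty set $P$ of pairs $(R,\sigma)$ with $\sigma\in R\in\Req$, in which all $\sigma$ have the same entry~$i$. It lists the cases that agent $i$ faces in one view. Put
\[
D(P)=\bigcap_{(R,\sigma)\in P}\pr_iR,\qquad
D'(P)=\{a\mid(a,\sigma_{-i})\in R\text{ for all }(R,\sigma)\in P\}.
\]
These are the actions open to $i$ if the others adapt to it, and if they do not. We have $\varnothing\ne D'(P)\subseteq D(P)$.

\begin{definition}[Feedback]
Agent $i$ is \defstyle{autonomous} if for every $i$-star $P$ there is $b\in D'(P)$ with $b\preceq_ia$ for all $a\in D(P)$. The rulebook is \defstyle{feedback-free} if there is an autonomous agent such that no other agent is influential.
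\end{definition}

Passive rulebooks are feedback-free. Passivity, feedback-freeness and the existence of a merge are decidable by exhaustive search, and locality is decidable by Theorem~\ref{thm:csp}.

\begin{theorem}[Classification]
\label{thm:main}
Let $\T$ be a rulebook.
\begin{itemize}
\item[(a)] YN-profiles of order $\omega$ suffice in all $\T$-games iff $\T$ has a merge.
\item[(b)] YN-profiles of finite order suffice in all $\T$-games iff $\T$ has a merge and is local.
\item[(c)] NN-profiles of finite order suffice in all stabilising $\T$-games iff $\T$ has a merge and is passive.
\item[(d)] NN-profiles of finite order suffice in all $\T$-games iff $\T$ is local and passive.
\item[(e)] The following are equivalent:
\begin{enumerate}
\item $\T$ is local and feedback-free;
\item finite-memory profiles suffice in all $\T$-games;
\item it is decidable whether a given $\T$-game has a winning profile for a given $\omega$-regular objective;
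\item it is decidable whether a given $\T$-game has a safe profile.
\end{enumerate}
\end{itemize}
Whenever sufficiency fails, it fails for the safety objective. If $\T$ is $d$-local, then order $d$ is enough in the positive cases of (b) and (d), and YN-profiles of order $d+1$ suffice in the positive case of~(e).
\end{theorem}

\begin{example}
\label{ex:table}
Take two agents with actions $\{0,1\}$. The table lists the requirements and guards other than pins and $\Act$. Where there is a merge, the minimum is one.
\begin{center}
\begin{tabular}{llcccl}
\toprule
Requirements & Guards & Merge & Local & Feedback-free & Positive cases\\
\midrule
$\sigma_1\le\sigma_2$ & -- & yes & yes & yes & all\\
$\sigma_1=\sigma_2$ & -- & yes & no & yes & a, c\\
$\sigma_1=\sigma_2$; $\sigma_1\ne\sigma_2$ & -- & no & no & yes & none\\
$\sigma_1\le\sigma_2$ & $\sigma_1=1$ & yes & yes & yes & a, b, e\\
$\sigma_2\le\sigma_1$ & $\sigma_1=1$ & yes & yes & no & a, b\\
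-- & $\sigma_1=\sigma_2=1$ & yes & yes & no & a, b\\
-- & $\sigma_1=0$; $\sigma_1=1$ & no & yes & no & none\\
\bottomrule
\end{tabular}
\end{center}
Rows 4 and 5 are the rulebooks of Example~\ref{ex:valve}. Both are $3$-local. In row 5, the $1$-star consisting of the requirement $\sigma_2\le\sigma_1$ with $\sigma=(1,1)$ has $D=\{0,1\}$ and $D'=\{1\}$. So agent~2 can compel agent~1 to open the valve.
\end{example}

\section{Synthesis of knowledge-based strategies}
\label{sec:pos}

\subsection{Elimination of actions}

Our strategies rest on the arc-consistency procedure of constraint satisfaction~\cite{FV,DP}. An agent discards an action if, in some case that it considers possible, the others cannot complete it with the actions they have left. For a view $x$ of agent $i$, let $A^0(x)=\Act_i$. Let $A^{r+1}(x)$ consist of those $a\in\Act_i$ such that for each constraint $(x_1,\dots,x_n;R)$ with $x_i=x$ there is $\sigma\in R$ with
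\[
\sigma_i=a\quad\text{and}\quad\sigma_m\in A^r(x_m)\text{ for all }m\ne i .
\]
These sets decrease with $r$. Let $A^\omega(x)$ be their intersection.

\begin{lemma}[Elimination]
\label{lem:elim}
Consider a solvable situation.
\begin{itemize}
\item[(i)] Every solution $\mu$ satisfies $\mu(x)\in A^\omega(x)$.
\item[(ii)] If $\varphi$ is a set function, then assigning $\varphi_i(A^\omega(x))$ to each view $x$ of each agent $i$ is a solution.
\item[(iii)] In $\Sit(W)$, for $r\ge1$, the value of $A^r$ on the $\sim_i$-class of $h$ is a function of $t_i^r(h)$. The function does not depend on~$W$.
\item[(iv)] If $\T$ is $d$-local, then $A^\omega=A^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (iii) follow by induction on~$r$.

(ii) Given a constraint $(x_1,\dots,x_n;R)$, let $X=R\cap\prod_mA^\omega(x_m)$. Choose $r$ with $A^r(x_m)=A^\omega(x_m)$ for all~$m$. Each $a\in A^\omega(x_i)$ lies in $A^{r+1}(x_i)$, so it extends to an element of $X$. Hence $\pr_iX=A^\omega(x_i)$, which is non-empty by~(i), and \eqref{eq:M1} applies.

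(iv) We unfold the situation into finite trees. Let $U^0(x)$ be a single root view. Let $U^{r+1}(x)$ have a root view and, for each constraint $(x_1,\dots,x_n;R)$ with $x_i=x$, a constraint $R$ on the root and the roots of fresh copies of the $U^r(x_m)$, $m\ne i$. By induction, $A^r(x)$ is the set of values of the root in solutions of $U^r(x)$. In particular, $U^r(x)$ is solvable.

Suppose $a\notin A^r(x)$ with $r\ge d$. Add to $U^r(x)$ a constraint that pins the root to $a$, with fresh views for the other agents. The result is unsolvable, so it contains a critical situation with at most $d$ constraints. This is connected and contains the new constraint. Its other constraints therefore lie in $U^d(x)$, and $a\notin A^d(x)$.
\end{proof}

\subsection{Least profiles}

\begin{proposition}[Known Strategies]
\label{prop:yn}
If $\T$ has a merge, then every $\T$-game with a safe profile has a least profile that is a YN-profile of order~$\omega$. If $\T$ is also $d$-local, this profile has order~$d$.
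\end{proposition}

\begin{proof}
We define $\alpha$ round by round. Let $W_t$ be the set of paths with $t$ edges that the earlier choices enable. We maintain that $W_t\subseteq H(\beta)$ for every safe $\beta$, which is clear for $t=0$.

Each safe $\beta$ then gives a solution of $\Sit(W_t)$. In a view $x$ of this situation, let agent $i$ play $\varphi_i(A^\omega(x))$. By Lemma~\ref{lem:elim}(ii), all requirements on $W_t$ are met. By Lemma~\ref{lem:elim}(i) and \eqref{eq:M2}, $\alpha_i(h)\preceq_i\beta_i(h)$ for all $h\in W_t$ and all $i$. Hence \eqref{eq:mono} gives $W_{t+1}\subseteq H(\beta)$.

So $\alpha$ is safe and least. Indistinguishable paths have the same length, so types in $W_t$ are types in $H(\alpha)$. Parts (iii) and (iv) of Lemma~\ref{lem:elim} give the orders.
\end{proof}

\begin{proposition}[Completeness of the MKBSC]
\label{prop:nn}
Let $\T$ be passive with a set function, and let $\G$ be a $\T$-game with a safe profile. If $\G$ stabilises, it has a least profile that is an NN-profile of finite order. If $\T$ is $d$-local, $\G$ has one of order $d$, whether or not it stabilises.
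\end{proposition}

\begin{proof}
All profiles enable the same paths, so every safe profile is least. Let $W$ be the set of all full histories that end in ordinary locations. It is closed under each $\sim_i$. The path underlying any $h\in W$ is enabled by every profile, so a safe profile gives a solution of $\Sit(W)$. The solution of Lemma~\ref{lem:elim}(ii) then defines a safe profile. By Lemma~\ref{lem:elim}(iii) it is an NN-profile of order $\omega$. Now apply Lemma~\ref{lem:types}(ii) or Lemma~\ref{lem:elim}(iv).
\end{proof}

A YN-profile of finite order need not have finite memory, since each agent's knowledge depends on the earlier knowledge of the others. Without feedback, this circle can be broken.

\begin{proposition}[Finite Memory]
\label{prop:fm}
Let $\T$ be $d$-local and feedback-free. Every $\T$-game with a safe profile has a least profile $\alpha$ that has finite memory and is a YN-profile of order $d+1$. A finite automaton for $H(\alpha)$ can be computed from the game.
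\end{proposition}

\begin{proof}
Let agent~1 be autonomous and let no other agent be influential. We regard guards as subsets of $\Act_1$. We first determine the paths that cannot be avoided, and then the actions on them.

For a non-empty set $s$ of ordinary locations, put $D(s)=\bigcap_{l\in s}\pr_1R(l)$. If $a\in D(s)$, then choosing in each $R(l)$ a joint action with first entry $a$ gives a $1$-star $P$ with $D(P)=D(s)$. By autonomy, a non-empty $D(s)$ thus has a $\preceq_1$-least element $m(s)$.

Define a set $C$ of paths by induction on length, starting with $\init$. For $h\in C$, let
\[
s(h)=\{\last(h')\mid h'\in C,\ h'\sim_1h\},
\]
and put $hl'$ in $C$ if some edge $(\last(h),g,l')$ has $m(s(h))\in g$. We claim that this is well defined and that $C\subseteq H(\beta)$ for every safe~$\beta$. If the inclusion holds up to the length of $h$, then $\beta_1(h)\in D(s(h))$. So $m(s(h))$ exists and is $\preceq_1\beta_1(h)$, which gives the inclusion for the next length.

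The set $s(hl')$ consists of the locations in $\obs_1(l')$ that are reached from $s(h)$ by an edge whose guard contains $m(s(h))$. Hence $C$ corresponds to the set of all paths of a computable finite graph on pairs $(l,s)$, where agents $1,\dots,n$ observe what they observe at~$l$. By Lemma~\ref{lem:types}, each agent can compute its types in that graph with finite memory. Erasing the components $s$ gives its types in $C$.

The situation $\Sit(C)$ is solvable, since $C\subseteq H(\beta)$. By Theorem~\ref{thm:csp} and Lemma~\ref{lem:elim}, it has a solution $\mu$ in which each agent's action is a function of its type of order~$d$. Write $\mu(h)$ for the resulting joint action on~$h$. A view $x$ of agent~1 gives the $1$-star
\[
P(x)=\{(R(h),\mu(h))\mid h\in x\},
\]
which is a function of agent 1's type of order $d+1$. For each $1$-star $P$, fix an action $b(P)$ as in the definition of autonomy. Let agent~1 play $b(P(x))$ in view $x$, and let the others follow~$\mu$.

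This profile $\alpha$ meets all requirements on $C$, since $b(P(x))\in D'(P(x))$. For $h\in x$, both $b(P(x))$ and $m(s(h))$ are least in $D(P(x))=D(s(h))$, so they lie in the same guards. Hence $H(\alpha)=C$, and $\alpha$ has all the stated properties.
\end{proof}

\section{Games in which knowledge does not suffice}
\label{sec:neg}

In the first game, Nature tells each agent what to play, in a way that leaves no trace in its later knowledge. A knowledge-based profile has to manage without this advice, and we read off a merge from it.

\begin{proposition}[Necessity of a Merge]
\label{prop:test}
For every $\T$ there is a stabilising $\T$-game with a safe profile such that, if the game has an NN-profile or a YN-profile of order $\omega$, then $\T$ has a merge.
\end{proposition}

\begin{proof}
The initial location has an edge to every \emph{briefing} location, and each of these has an edge to a \emph{decision} location. There are also \emph{sanction} locations. Everybody can tell the three kinds apart. The game has two parts.

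\emph{Requirements.} For $\sigma\in X\subseteq R\in\Req$ there is a briefing location $(R,X,\sigma)$, where each agent $i$ observes $(\pr_iX,\sigma_i)$. It leads to the decision location $(R,X)$, which has requirement $R$ and where $i$ observes $\pr_iX$.

\emph{Guards.} Consider each tuple $\gamma=(i,g,\tau,Z)$ with $g\in\Grd$, $\tau\in\Act\setminus g$ and $\tau_i\in Z\subseteq\Act_i$. Fix an agent $k\ne i$ and two different actions $b_0,b_1$ of~$k$. There are briefing locations
\[
(\gamma,e^*,e,a)\qquad\text{with }e^*,e\in\{0,1\},\ a\in Z,\text{ and }a=\tau_i\text{ if }e=e^* .
\]
There, $i$ observes $(Z,a)$ and the others observe $(\gamma,e^*)$. This location leads to the decision location $(\gamma,e)$. There, $i$ observes $Z$, and each $m\ne i$ observes $\gamma$ and is pinned to $\tau_m$. From $(\gamma,e)$ an edge with guard $g$ leads to a sanction location where everybody observes $\gamma$ and $k$ is pinned to $b_e$. Agent $i$'s observations $(Z,a)$ and $Z$ do not reveal which part is being played.

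The game has no cycle, so it stabilises. It has the following safe profile. At a decision location, an agent briefed with $(Z,a)$ plays $a$, and an agent $m$ briefed with $(\gamma,e^*)$ plays $\tau_m$. If $e=e^*$, the joint action is then $\tau\notin g$. So a sanction is only reached with $e=1-e^*$, and $k$ plays $b_{1-e^*}$ there.

Now let $\alpha$ be an NN- or YN-profile of order $\omega$, and let $h$ end in a decision location. All paths to decision locations occur in the set $W$ in which types are computed, in case NN with arbitrary actions. We claim that $t_i^1(h)$ is the whole observation $\obs_i(\last(h))$. This is trivial for the observer. An agent $i$ briefed with $(Z,a)$ considers each $(R,X)$ with $\pr_iX=Z$ possible, through some $\sigma\in X$ with $\sigma_i=a$. It considers each $(\gamma,e)$ where it observes $Z$ possible, through $(\gamma,1-e,e,a)$. An agent briefed with $(\gamma,e^*)$ considers both $(\gamma,0)$ and $(\gamma,1)$ possible, since each value of $e$ occurs in a briefing with this $e^*$. Twins are reached in the same ways. This proves the claim.

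By induction on $j$, the type $t^j(h)$ depends only on $\last(h)$, and $t_i^{j+1}(h)$ only on $\obs_i(\last(h))$. So on observing $Z$ at a decision location, agent $i$ plays an action $\varphi_i(Z)$ that depends only on~$Z$. Every non-empty $Z\subseteq\Act_i$ occurs, since $\Act\in\Req$. Safety at the locations $(R,X)$ gives~\eqref{eq:M1}.

Suppose $(\varphi_i(Z),\tau_{-i})\in g$ for some $\gamma=(i,g,\tau,Z)$. Then $\alpha$ enables the paths through $(\gamma,0,0,\tau_i)$ and $(\gamma,0,1,\tau_i)$ to the two sanctions. Agent $k$ cannot tell these paths apart, but must play $b_0$ on one and $b_1$ on the other. Hence $(\varphi_i(Z),\tau_{-i})\notin g$ whenever $\tau\notin g$ and $\tau_i\in Z$. This is~\eqref{eq:M2}.
\end{proof}

The second game exploits the fact that the MKBSC takes into account actions that are never played. The counterexample of \cite[Section~6.3]{GGL} has the same cause.

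\begin{proposition}[Necessity of Passivity]
\label{prop:passive}
If $\T$ is not passive, then some stabilising $\T$-game has a safe profile but no NN-profile of order~$\omega$.
\end{proposition}

\begin{proof}
Let $\sigma\in g\in\Grd$ and $\tau\notin g$ differ only in entry $i$. Choose an agent $k\ne i$ with actions $b_0\ne b_1$. The initial location leads to four locations $(e,x)\in\{0,1\}^2$. Everybody observes $e$, and of the agents $1,\dots,n$ only $i$ observes~$x$. The location $(e,x)$ itself has requirement $\Act$. Its twins pin the joint action to $\sigma$ if $x=e$, and to $\tau$ otherwise. An edge with guard $g$ leads from $(e,x)$ to a location $l_x$, where $k$ is pinned to $b_x$. Agents $1,\dots,n$ cannot tell $l_0$ from $l_1$.

The game has no cycle. If the pins are obeyed, only $l_e$ can follow the observation of $e$. So the team is safe if $k$ remembers $e$ and plays $b_e$.

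Consider the full histories that end in $l_0$ or $l_1$. They form a set that is closed under all $\sim_m$. Flipping $e$ is a permutation of this set that preserves last locations and all $\sim_m$, and hence all types. A safe profile with first joint action $\rho$ produces both
\[
h_0=\init\,\rho\,(0,0)\,\sigma\,l_0\qquad\text{and}\qquad h_1=\init\,\rho\,(1,1)\,\sigma\,l_1 .
\]
The flip of $h_0$ is $\sim_k$-related to $h_1$. So $k$ has the same types in $h_0$ and $h_1$, but must play different actions.
\end{proof}

\section{Undecidability}
\label{sec:undec}

We reduce from the following \defstyle{connection problem}. Finite automata are given for two disjoint sets $S,F$ of non-empty words, and for a reflexive and symmetric relation $E$ between non-empty words of equal length, read in parallel. The question is whether an $E$-path connects $S$ to~$F$.

This problem is undecidable. Take a deterministic Turing machine, and let $E$ be the reflexive and symmetric closure of its step relation on configurations of equal length. Let $S$ contain the initial configurations on blank tapes of all lengths, and let $F$ contain the halting configurations. Since halting configurations have no successor and the machine is deterministic, a configuration is connected to one only if it reaches it.

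In both reductions, Nature first \defstyle{spells} a pair $(p,q)$ of words letter by letter. The location stores the last letters and the states of deterministic automata for $E$, $S$ and $F$, run on both words. Each agent observes only the letters of one word. This phase has no requirements or guards other than $\Act$.

\subsection{Rulebooks that are not local}

The next proposition transfers the lower bound of~\cite{CM} to games. The underlying construction is from~\cite{LLT,LT}.

\begin{proposition}
\label{prop:nonlocal}
If $\T$ is not local, the existence of a safe profile is undecidable even for $\T$-games in which every guard is $\Act$.
\end{proposition}

\begin{proof}
Nature secretly assigns one of the two tracks to each agent and spells $(p,q)$, so that agent $i$ sees a word $u_i\in\{p,q\}$. If $(p,q)\in E$, Nature may choose $R\in\Req$ and $\sigma,\tau\in R$, and move to a location with requirement $R$ and no outgoing edge. There agent $i$ observes only the pair $(\sigma_i,\tau_i)$, with $\tau_i$ erased if $u_i\in S$ and $\sigma_i$ erased if $u_i\in F$.

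Suppose $S$ and $F$ are not connected. Let $i$ play $\sigma_i$ if $u_i$ is connected to $S$, and $\tau_i$ otherwise. The entry needed is not erased. All $u_i$ lie in one component, so the joint action is $\sigma$ or $\tau$, and the profile is safe.

Suppose $v_0,\dots,v_r$ is an $E$-path from $S$ to $F$, and $\alpha$ is safe. Write $\alpha_i(k,a,b)$ for the action of $i$ after the word $v_k$ and the pair $(a,b)$, erased as above. It does not depend on $b$ if $k=0$, nor on $a$ if $k=r$. Safety gives
\begin{equation}
\label{eq:pinch}
(\alpha_i(k_i,\sigma_i,\tau_i))_i\in R\quad\text{if }\sigma,\tau\in R\in\Req\text{ and }|k_i-k_m|\le1\text{ for all }i,m .
\end{equation}
By Theorem~\ref{thm:csp}, some critical situation has views $x,y$ at distance at least $r+2$. Let the assignment $\mu$ satisfy all constraints that do not contain $y$, and let $\nu$ satisfy all that do not contain $x$. Assign to each view $z$ of each agent $i$ the action
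\[
\alpha_i(k(z),\mu(z),\nu(z)),\qquad\text{where }k(z)=\min\{r,\max\{0,\mathrm{dist}(x,z)-1\}\}.
\]
By \eqref{eq:pinch}, this satisfies every constraint that contains neither $x$ nor~$y$. On a constraint containing $x$, all values of $k$ are $0$, so we may replace $\nu$ by $\mu$ and use \eqref{eq:pinch} again. On one containing $y$, all values are $r$, and we may replace $\mu$ by~$\nu$. So the situation is solvable, a contradiction.
\end{proof}

\subsection{Rulebooks with feedback}

In a local rulebook, an obligation spreads over only a bounded distance within one round. With feedback it can be passed on from round to round. A pin on one path makes the team enable a second path, and the second path carries the next pin.

\begin{definition}[Relay]
An \defstyle{$i$-relay} is a $\T$-game whose edges form a tree rooted at $\init$, together with an action $c\in\Act_i$ and two different non-root locations $\inp$ and $\out$. The location $\out$ is a leaf, and both it and the root have requirement $\Act$. Moreover:
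\begin{itemize}
\item[(R1)] every safe profile that prescribes $c$ to agent $i$ on the path to $\inp$ enables the path to $\out$;
\item[(R2)] some safe profile $\alpha^{\mathrm{on}}$ prescribes $c$ to agent $i$ on the path to $\inp$, and some safe profile $\alpha^{\mathrm{off}}$ does not enable the path to $\out$.
\end{itemize}
\end{definition}

In neither condition does the path to $\inp$ have to be enabled.

\begin{lemma}[Existence of Relays]
\label{lem:relays}
If $\T$ is not feedback-free, then two different agents have relays.
\end{lemma}

\begin{proof}
Every influential agent $i$ has a relay. Let $\sigma\in g$ and $\tau\notin g$ witness its influence. The root leads to $\inp$, where each $m\ne i$ is pinned to $\sigma_m$, and an edge with guard $g$ leads on to $\out$. Take $c=\sigma_i$. The profiles in (R2) play $\sigma$ and~$\tau$.

It remains to treat the case where exactly one agent, say agent~1, is influential, and it is not autonomous. We regard guards as subsets of $\Act_1$. Choose a $1$-star $P$ such that no element of $D'=D'(P)$ is $\preceq_1$ all elements of $D=D(P)$.

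For each $p=(R,\sigma)\in P$, let the root lead to a location $l_p$ with requirement~$R$. Agent~1 cannot tell these locations apart, and the others can. Let $l$ be one of them, and let $x$ denote the action of agent~1 there. For $k\ne1$, \emph{fixing} $(p,k)$ means pinning $k$ to $\sigma_k$ at $l_p$. If nothing is fixed, the values of $x$ in safe profiles are exactly the elements of $D$. If every pair is fixed, they are exactly the elements of $D'$.

\emph{Case 1: $D'$ has a least element $b$.} Then $b\not\preceq_1a$ for some $a\in D$. So some guard $g$ contains $b$, and hence all of $D'$, but not~$a$. Add an edge $(l,g,\out)$. Fix the pairs one at a time, and stop just before the first pair $(p,k)$ whose fixing would make $x\in g$ hold in all safe profiles. Take $\inp=l_p$ and $c=\sigma_k$, where $p=(R,\sigma)$. The choice of $(p,k)$ gives (R1) and $\alpha^{\mathrm{off}}$. Any safe profile of the game with all pairs fixed serves as $\alpha^{\mathrm{on}}$. So this is a $k$-relay.

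\emph{Case 2: $D'$ has no least element.} Let $\lambda(a)$ be the set of guards that contain $a$, so that $a\preceq_1b$ iff $\lambda(a)\subseteq\lambda(b)$. Since $D'$ is finite, it has elements $a_0,a_1$ with no common lower bound in $D'$. Choose them so that $\Lambda=\lambda(a_0)\cup\lambda(a_1)$ is minimal under inclusion. Replacing them by smaller elements, we may assume that both are minimal in $D'$. They are incomparable, so there are guards
\[
g_0\in\lambda(a_0)\setminus\lambda(a_1)\qquad\text{and}\qquad g_1\in\lambda(a_1)\setminus\lambda(a_0).
\]
We claim that
\begin{equation}
\label{eq:or}
\text{if $a\in D'$, $\lambda(a)\subseteq\Lambda$ and $a\notin g_0$, then $a\in g_1$.}
\end{equation}
Indeed, $\lambda(a)\cup\lambda(a_1)\subseteq\Lambda\setminus\{g_0\}$, so $a$ and $a_1$ have a common lower bound in $D'$. As $a_1$ is minimal, $a_1\preceq_1a$, and hence $a\in g_1$.

Fix all pairs. For each guard $g\notin\Lambda$, add an edge with guard $g$ from $l$ to a new doomed location. Add edges $(l,g_1,\out)$ and $(l,g_0,\inp)$. Choose actions $c\ne c'$ of agent~2, and pin agent~2 to $c'$ at $\inp$.

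In a safe profile, $x\in D'$ and $\lambda(x)\subseteq\Lambda$. If the profile prescribes $c$ on the path to $\inp$, this path is not enabled. Then $x\notin g_0$, so $x\in g_1$ by \eqref{eq:or}, which proves (R1). For $\alpha^{\mathrm{on}}$ use $a_1$ and $c$, and for $\alpha^{\mathrm{off}}$ use $a_0$ and $c'$. So this is a $2$-relay.
\end{proof}

\begin{proposition}
\label{prop:feedback}
If $\T$ is not feedback-free, the existence of a safe profile is undecidable for $\T$-games.
\end{proposition}

\begin{proof}
Take relays for two agents $i\ne k$. For $m\in\{i,k\}$, let $\bar m$ be the other one of the two, and let $c_m$ be the action of the $m$-relay. A \emph{bare copy} of a path in a relay is a new chain of locations with the same observations, in which all guards and requirements are $\Act$.

\emph{The game.} Nature spells $(p,q)$. Agent $i$ sees $p$, and the other agents see~$q$. If $(p,q)\in E$, Nature may move to a location $B_i^\varepsilon$, where $\varepsilon=1$ if $p\in F$ and $\varepsilon=0$ otherwise. If also $p\in S$, it may move to a location $L_i^\varepsilon$ instead. From then on, the play proceeds in stages. For $m\in\{i,k\}$ and $\varepsilon\in\{0,1\}$ there are the following parts.
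\begin{itemize}
\item A copy of the $m$-relay, with root $B_m^\varepsilon$ and with $L_{\bar m}^\varepsilon$ in place of $\out$.
\item A bare copy of the path to $\out$ of the $m$-relay, leading from $B_m^\varepsilon$ to $B_{\bar m}^\varepsilon$.
\item A bare copy of the path to $\inp$ of the $m$-relay, starting at $L_m^\varepsilon$. At its last location, $m$ is pinned to $c_m$.
\end{itemize}
The locations $L_m^1$ are doomed. At $B_m^\varepsilon$ and $L_m^\varepsilon$, everybody observes a new symbol ``stage $m$''. The other locations of these parts keep their observations from the relay. No observation reveals~$\varepsilon$.

\emph{Suppose $S$ and $F$ are not connected.} When the stages begin, $p$ and $q$ lie in one component. So each agent can tell from its own word whether this component meets~$S$. If it does, everybody follows $\alpha^{\mathrm{on}}$ of the current relay in each stage, using the observations since the last stage symbol. Otherwise everybody follows $\alpha^{\mathrm{off}}$.

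Either way, the requirements in the copies of the relays are met. With $\alpha^{\mathrm{off}}$, no location $L_m^\varepsilon$ is ever reached. With $\alpha^{\mathrm{on}}$, the pins to $c_m$ are obeyed, and $\varepsilon=0$ because the component does not meet $F$. So the profile is safe.

\emph{Suppose $v_0,\dots,v_r$ is an $E$-path from $S$ to $F$,} and assume that $\alpha$ is safe. Let $w_0,\dots,w_{2r}$ be the sequence
\[
(v_0,v_0),\ (v_0,v_1),\ (v_1,v_1),\ (v_1,v_2),\ \dots,\ (v_r,v_r).
\]
Let $B(w,t)$ be the path that spells $w$ and then takes $t$ bare copies from one $B$-location to the next. It is enabled. We claim that for each $t\le2r$ there is an enabled path $h_t$ that spells $w_t$, ends in an $L$-location, and looks to agents $1,\dots,n$ like $B(w_t,t)$.

For $t=0$ this holds since $v_0\in S$. Given $h_t$, let $m=i$ if $t$ is even and $m=k$ otherwise. The bare copy that follows $h_t$ is enabled, so $m$ plays $c_m$ at its end. Agent $m$ sees the same word in $w_t$ and $w_{t+1}$, so it cannot tell $h_t$ from $B(w_{t+1},t)$. After the latter path, $\alpha$ induces a safe profile of the $m$-relay, and this profile therefore prescribes $c_m$ on the path to $\inp$. By (R1), it enables the path to $\out$. Appending that path to $B(w_{t+1},t)$ gives $h_{t+1}$.

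Since $v_r\in F$, the path $h_{2r}$ ends in a doomed location, a contradiction.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use a standard observation. Consider a class of $\T$-games in which each game with a safe profile has a safe profile of finite memory. Then
\begin{equation}
\label{eq:semi}
\text{the existence of a safe profile is decidable on that class.}
\end{equation}
For one can enumerate and check the finite-memory profiles, and in parallel search for a $t$ such that no profile avoids $\lose$ for $t$ rounds. By K\"onig's lemma, one of the searches succeeds.

(a) This is given by Propositions~\ref{prop:yn} and~\ref{prop:test}.

(b) The same propositions show that the conditions are sufficient and that a merge is necessary. If every guard in a game is $\Act$, then $H(\alpha)$ is the set of all paths, so a YN-profile of finite order can be played with finite memory by Lemma~\ref{lem:types}. Hence \eqref{eq:semi} and Proposition~\ref{prop:nonlocal} show that locality is necessary.

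(c) This is given by Propositions~\ref{prop:nn}, \ref{prop:test} and~\ref{prop:passive}.

(d) The conditions are sufficient by Theorem~\ref{thm:csp} and Proposition~\ref{prop:nn}. Passivity is necessary by Proposition~\ref{prop:passive}. NN-profiles of finite order can be played with finite memory, so locality is necessary by \eqref{eq:semi} and Proposition~\ref{prop:nonlocal}.

(e) Proposition~\ref{prop:fm} gives $1\Rightarrow2$, and \eqref{eq:semi} gives $2\Rightarrow4$. Propositions~\ref{prop:nonlocal} and~\ref{prop:feedback} give $4\Rightarrow1$, and $3\Rightarrow4$ is trivial. For $1\Rightarrow3$, first decide whether there is a safe profile. If so, Proposition~\ref{prop:fm} yields an automaton for the outcomes of a least profile, and we test whether the objective contains them.

All the necessity arguments use only the safety objective. The bounds on the order are those of Propositions~\ref{prop:yn}--\ref{prop:fm}.
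\end{proof}

\section{Follow-up discussion}
\label{sec:disc}

\subsection{The reach of the MKBSC}

If the number of influential agents is not exactly one, feedback-free means the same as passive. This applies, for instance, when the rulebook is invariant under permutations of the agents. Parts (d) and (e) then give the following.

\begin{corollary}
Suppose that the number of influential agents of $\T$ is not one. Then safety synthesis is decidable for $\T$-games iff there is a $j$ such that memoryless profiles of $\G^{j\K}$ suffice in every $\T$-game~$\G$.
\end{corollary}

So if any algorithm solves all games of such a rulebook, a fixed number of iterations of the MKBSC does.

Stabilisation is decisive for the passive rulebooks that have a merge and are not local, such as agreement in Example~\ref{ex:table}. For these, safety synthesis is undecidable in general, but it is decidable on stabilising games by a search of the stable expansion.

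It is argued in \cite[Section~2.2]{GGL} that knowing the others' strategies has no effect on the existence of a winning profile. This is so when the representation of knowledge is unrestricted. For nested sets of locations, (a) and (c) show that it does have an effect, for every rulebook that has a merge and is not passive.

\subsection{Stabilisation cannot be decided}

The conditions on rulebooks are decidable, but the hypothesis on the game in (c) is not. This limits what can be expected of the structural conditions for stabilisation asked for in~\cite{GGL}. An invertible Mealy automaton defines a permutation $f$ of words that preserves lengths and prefixes. Whether $f$ has finite order is undecidable~\cite{Gillibert,BM}.

\begin{proposition}
It is undecidable whether a game with two agents and the observer stabilises, even if there is only one joint action.
\end{proposition}

\begin{proof}
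Nature chooses $e\in\{0,1\}$ and spells a word $u$. Agent~1 sees $u$ and agent~2 sees $f^e(u)$. The location stores $e$, the state of the automaton and the two last letters. For non-empty $u$, the views of agent~1 are the sets $\{(0,u),(1,u)\}$, and those of agent~2 are the sets $\{(1,u),(0,f(u))\}$.

If $f$ has order $N$, each connected set of histories has at most $2N$ elements. There are finitely many such components up to isomorphism, so the number of types is bounded and the game stabilises.

Conversely, if it stabilises, the sequence $\theta(e,u)=(t^j(e,u))_j$ takes finitely many values, say~$M$. Each view contains one history for each value of $e$, and the location shows $e$. So $\theta(0,u)$ determines $\theta(1,u)$, which determines $\theta(0,f(u))$. Thus $f$ induces a map on the values $\theta(0,u)$. It is surjective, hence a permutation. So $f^{M!}$ preserves these values, and with them the last letter of every word. Since it preserves prefixes, it is the identity.
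\end{proof}

\section{Related work}
\label{sec:related}

\subsection{Team games and distributed synthesis}

Synthesis for teams is undecidable in general~\cite{PetersonReif,PnueliRosner}. The classifications that we know of mostly concern the information available to the agents. Examples are information forks~\cite{FS}, hierarchical information~\cite{BMB} and message adversaries for two processes~\cite{Bollig}. Theorem~\ref{thm:main}(e) instead allows arbitrary information and classifies the effects of actions.

Undecidability was known for several particular rules, in related models. These include agreement~\cite{BB}, decentralised supervision~\cite{Thistle,Tripakis} and exclusive-or fusion~\cite{Yin}. Encoding a computation along a chain of indistinguishable histories is a standard idea from this literature. Relays identify the guards with which it can be carried out.

\subsection{Knowledge and action}

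The connection between agreement and common knowledge is classical~\cite{HM,Moses}. Those results derive knowledge that is necessary for a given pattern of actions, whereas we classify when knowledge is sufficient. Iterated inference between agents is also used in decentralised control~\cite{KT}. The epistemic unfolding of~\cite{BKP} treats case YN and identifies epistemic models up to homomorphic equivalence. Theorem~\ref{thm:main}(a) says when a team can treat bisimilar histories alike.

\subsection{Constraint satisfaction}

Set functions and their connection with arc consistency are due to Feder and Vardi~\cite{FV} and to Dalmau and Pearson~\cite{DP}. Parts (i) and (ii) of Lemma~\ref{lem:elim} are their argument, and the first part of the game in Proposition~\ref{prop:test} is built on the power structure of~\cite{FV}. Butti and Dalmau~\cite{BD} relate symmetric polymorphisms to solvability in anonymous networks, which is close in spirit.

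Cuvelier and Morvan~\cite{CM} prove that the homomorphism problem from automatic structures to a fixed finite target is decidable exactly under finite duality, and that exactly then regular homomorphisms suffice. In their setting, the constraints are given independently of the solution. In a game with guards, the strategy determines which constraints arise. Finite duality is then no longer enough, as rows 5--7 of Example~\ref{ex:table} show. Condition \eqref{eq:M2}, autonomy and relays account for this difference.

\section{Conclusion}
\label{sec:concl}

\paragraph{Conclusions}
For classes of games given by rulebooks, the sufficiency of knowledge and the decidability of synthesis are governed by four finite conditions. With known strategies, a merge is what makes knowledge sufficient, and locality is what bounds its order. The MKBSC needs passivity in addition, and decidability needs locality and the absence of feedback. Whenever synthesis is decidable for a rulebook, a bounded order of knowledge suffices for agents who know each other's strategies.

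\paragraph{Future work}
Our undecidability results use safety objectives, and we have not classified the problem with reachability objectives alone. Nor have we determined for which rulebooks perfect-recall synthesis is decidable on stabilising games, or the exact complexity in the decidable cases. It would also be useful to combine rulebooks with restrictions on the observations.

\end{document}
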